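# Energy Minimization Below the Factor 2c via Reweighted Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Boykov, Veksler and Zabih showed that a pairwise labeling energy can be minimized to within a factor of $2c$, where $c$ is the ratio of the largest to the smallest nonzero penalty on a pair of neighbors. We give a deterministic polynomial-time algorithm whose factor is smaller than
$$2c-\frac{2c-1}{t+1}.$$
Here $t$ is the number of labels or, more generally, a bound on the number of labels allowed at one pixel. Every pair of neighbors may have its own semi-metric penalty. For the Potts model with $k$ labels the factor is $2-2/(2k+1)$. To our knowledge, no factor below 2 was previously known for any $k\ge5$.

We also show that the improvement is asymptotically the best possible in terms of $t$. The integrality gap of the standard relaxation is $2c-(2c-1+o(1))/t$, and under the Unique Games Conjecture so is the approximation threshold.

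**Index Terms** — Energy minimization, metric labeling, Potts model, Markov Random Fields, linear programming, randomized rounding, integrality gap.

## 1 Energy minimization with pairwise penalties

Stereo, motion and image restoration all ask for a label at each pixel. A good answer fits the measurements and seldom changes between neighbors. Given pixels $\mathcal P$, neighboring pairs $\mathcal N$ and a set $\mathcal L$ of $k$ labels, the two demands are combined in the energy
$$E(f)=\sum_{p\in\mathcal P}D_p(f_p)+\sum_{\{p,q\}\in\mathcal N}V_{p,q}(f_p,f_q).\tag{1}$$
The data costs $D_p$ are nonnegative. Each penalty $V_{p,q}$ is a *semi-metric*: it is symmetric, zero on equal labels and positive on distinct labels. In the *Potts model*, each $V_{p,q}$ is constant on pairs of distinct labels.

Two parameters govern our bounds. The first is a rational number $c\ge1$ such that
$$\max_{i\ne j}V_{p,q}(i,j)\le c\,\min_{i\ne j}V_{p,q}(i,j)\qquad\text{for all }\{p,q\}\in\mathcal N .$$
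The Potts model is the case $c=1$. For the second parameter we permit $D_p(i)=\infty$ and call the nonempty set of labels with finite cost the *list* of $p$. We let $t$, with $2\le t\le k$, bound the size of every list. The choice $t=k$ is always valid, so this is no restriction on the energy.

The main theorem of Boykov, Veksler and Zabih [2, Theorem 6.1] says that, for metric penalties, a local minimum under expansion moves has at most $2c$ times the optimal energy. Their Theorem 6.2 obtains the same factor for semi-metrics. We replace $2c$ in both settings by
$$\rho=2c-\frac{2c-1}{t+\kappa},\qquad\text{where }\kappa=1-\frac1{2c}.\tag{2}$$

Section 2 discusses earlier results. Section 3 describes the algorithm, and Section 4 analyzes it on a single pair of neighbors. Section 5 proves the guarantee (2) and gives a simple lower bound for every $k$. Section 6 proves the sharp lower bound in terms of $t$. The appendix converts both lower bounds into hardness results.

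## 2 Related work

The factor $2c$ cannot be lowered by a better analysis of local minima under expansion moves. Take two neighbors $p,q$ with lists $\{1,3\}$ and $\{2,3\}$. Let label 3 have data cost $c$ at both pixels, and let the other listed labels be free. Set $V(1,2)=1$ and $V(1,3)=V(2,3)=c$. Then $(3,3)$ is a local minimum of energy $2c$, while $(1,2)$ has energy 1. The primal-dual algorithms of Komodakis and Tziritas [13] also have the guarantee $2c$.

Kleinberg and Tardos [12] obtained the factor 2 for the Potts model by rounding a linear program, and gave an example with integrality gap $2-2/k$. A 2026 account still lists 2 as the best known factor [3]. Smaller factors are known for three and four labels [7]. In particular, the coupling of Li and Anantharam [15, Theorem 3] gives $\min\{2,(k+1)/3\}$, which beats (2) for $k\le4$ and equals 2 for $k\ge5$. As a correlated sampling scheme on an unbounded label set, the rounding of [12] is optimal [1].

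More is known when all penalties are multiples of one metric. The factor $O(\log k)$ is then achievable [12, 9], and for the truncated linear metric so is $2+\sqrt2$ [6, 14]. These bounds remain preferable when they apply and $c$ is large. They do not cover the general energy (1).

Our algorithm applies the rounding of [12] after a nonlinear change of coordinates. Such transformations were developed for the multiway cut problem by Buchbinder, Naor and Schwartz [4] and by Buchbinder, Schwartz and Weizman [5]. That problem has neither general data costs nor general penalties. The principle that integrality gaps for labeling problems yield Unique Games hardness is due to Manokaran, Naor, Raghavendra and Schwartz [16], and was extended by Ene, Vondrák and Wu [8].

The contributions of this paper are the choice and analysis of a transformation for arbitrary energies (1), and a lower bound that matches it in the second-order term.

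## 3 Overview of the algorithm

### 3.1 Fractional labelings

We use the standard relaxation [6]. A *fractional labeling* consists of a probability distribution $x_p$ on the list of each pixel and, for each pair of neighbors, a distribution $\mu_{p,q}$ on $\mathcal L^2$ with marginals $x_p$ and $x_q$. Its cost is $Z=Z_{data}+Z_{smooth}$, where
$$Z_{data}=\sum_{p}\sum_i x_p(i)D_p(i),\qquad Z_{smooth}=\sum_{\{p,q\}\in\mathcal N}\sum_{i,j}\mu_{p,q}(i,j)V_{p,q}(i,j).$$
A cheapest fractional labeling can be found by linear programming. Its cost is at most $E(f^*)$, where $f^*$ denotes a global minimum of $E$.

### 3.2 The algorithm and its properties

Put
$$g(s)=s+\kappa s^2,\qquad v=\kappa/t,\qquad \theta=2\kappa-1=1-1/c .$$
Then $\frac12\le\kappa<1$, $\;0\le\theta\le\kappa$, $\;v\le\kappa/2$, and $\rho=2c/(1+v)$.

> 1. Compute a cheapest fractional labeling. Mark all pixels unlabeled.
> 2. While some pixel is unlabeled:
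>
>    2.1. Draw $i\in\mathcal L$ and $h\in[0,2]$ uniformly and independently.
>
>    2.2. Set $f_p:=i$ for every unlabeled $p$ with $h<g(x_p(i))$.
> 3. Return $f$.

*Figure 1: The reweighted rounding algorithm.*

A pixel with distribution $x$ receives label $i$ with probability $g(x_i)/W_x$, where
$$W_x=\sum_l g(x_l)=1+\kappa\sum_l x_l^2,\qquad 1+v\le W_x\le2.\tag{3}$$
The lower bound holds because $x$ has at most $t$ nonzero entries.

The reason for the quadratic term is as follows. With $g(s)=s$, the factor $2c$ is approached only when two neighbors differ on labels of very small mass. There is slack on heavier labels, and also in the data term. The quadratic term uses this slack to increase $W_x$, which makes the light labels less likely to be chosen.

## 4 Rounding a pair of neighbors

Fix neighbors $p,q$. Write $x,y$ for their distributions, $\mu$ for $\mu_{p,q}$, and $V$ for their penalty, scaled so that $1\le V(i,j)\le c$ for $i\ne j$. We first express the expected penalty as a sum of charges to labels. Lemmas 4.2 and 4.3 bound these charges, and Theorem 4.4 compares their total with the cost of $\mu$.

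Let $I=\{i:x_i>y_i\}$ and $J=\{j:y_j>x_j\}$. Define
$$d_l=|x_l-y_l|,\qquad d=\sum_{i\in I}d_i=\sum_{j\in J}d_j,$$
$$\sigma_l=1+\kappa(x_l+y_l),\qquad U=\sum_l g(\max\{x_l,y_l\}).$$
Since $|g(x_l)-g(y_l)|=\sigma_ld_l\ge d_l$, we have
$$U\ge\max\{W_x,W_y\}+d.\tag{4}$$
For $i\in I$ and $j\in J$, the charges are
$$A_i=\frac{\sigma_i}{U}\sum_l\frac{g(y_l)}{W_y}V(i,l),\qquad B_j=\frac{\sigma_j}{U}\sum_l\frac{g(x_l)}{W_x}V(l,j).$$

**Lemma 4.1** $\ \mathbb E\,V(f_p,f_q)=\sum_{i\in I}d_iA_i+\sum_{j\in J}d_jB_j$.

PROOF: Consider the first draw that labels at least one of $p,q$. If it labels both, the penalty is zero. For $i\in I$, it gives label $i$ to $p$ alone with probability $\sigma_id_i/U$. Later draws are independent of this one, so $q$ then receives $l$ with probability $g(y_l)/W_y$. The case in which only $q$ is labeled is symmetric. ■

**Lemma 4.2** *Every charge lies in $[0,\rho]$.*

PROOF: We have $\sigma_i\le2+y_i$ and $g(y_i)/W_y\ge y_i/2$. Hence
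$$A_i\le \frac cU(2+y_i)\Bigl(1-\frac{y_i}2\Bigr)\le\frac{2c}U\le\rho$$
by (3) and (4). The same argument applies to $B_j$. ■

**Lemma 4.3** *If $i\in I$ and $j\in J$, then $A_i+B_j\le\rho\,V(i,j)$.*

PROOF: Since $V(i,j)\ge1$, any distribution $\pi$ on the labels satisfies
$$\sum_l\pi_lV(i,l)\le c(1-\pi_i-\pi_j)+\pi_jV(i,j)\le c\,V(i,j)\,(1-\pi_i-\theta\pi_j).$$
Apply this to $A_i$, apply the symmetric inequality to $B_j$, and use $W_x,W_y\le U$. We obtain $A_i+B_j\le c\,V(i,j)\,\Phi/U$, where
$$\Phi=\sigma_i+\sigma_j-\frac HU,\qquad H=\sigma_i\bigl(g(y_i)+\theta g(y_j)\bigr)+\sigma_j\bigl(g(x_j)+\theta g(x_i)\bigr).$$
It remains to show that $\Phi\le2U/(1+v)$.

Set $s=y_i+x_j$, $\ \eta=d_i+d_j\le2d$ and $r=\kappa s+\theta\eta/2$. Then $x_i+y_j=s+\eta$, and
$$\sigma_i+\sigma_j=2+2r+(1-\kappa)\eta .$$
Expand $H$ as a polynomial in $x_i,x_j,y_i,y_j$. Its linear part is $2r$ and its cubic part is nonnegative. Its quadratic part is $\kappa Q$, where
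$$Q=2(y_i^2+x_j^2)+\theta(s+\eta)^2+\theta s(s+\eta)+(1-\theta)(x_iy_i+x_jy_j).$$
From $x_iy_i+x_jy_j\ge y_i^2+x_j^2\ge s^2/2$ we get $Q\ge3\kappa s^2+3\theta s\eta+\theta\eta^2$. As $\kappa\ge\theta$, this gives $\kappa Q\ge3r^2$. Therefore
$$\Phi\le2+2(1-\kappa)d+G,\qquad G=\frac{2r(U-1)-3r^2}{U}.$$

Let $\Delta=U-1-v$. By (3) and (4), $\Delta\ge d$. Since $2U/(1+v)=2+2\Delta/(1+v)$, it suffices to prove
$$G\le\Gamma\Delta,\qquad\text{where }\Gamma=\frac2{1+v}-2(1-\kappa).\tag{5}$$
Note that
$$(1+v)\Gamma=2\kappa\Bigl(1-\frac{1-\kappa}t\Bigr)\ge\frac{3\kappa}2,\qquad\text{and so}\qquad\Gamma\ge\kappa\ge\frac12.\tag{6}$$
Thus (5) holds if $G\le0$. Assume from now on that $G>0$, so that $3r<2(v+\Delta)$.

We next bound $\Delta$ from below. Sum $(x_l-1/t)^2$ over a set of exactly $t$ labels that contains the support of $x$. The sum equals $\sum_lx_l^2-1/t$, and $i$ belongs to the set. Hence
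$$W_x-1-v\ge\kappa\Bigl(x_i-\frac1t\Bigr)^2\ge\kappa\Bigl(\frac3{4t^2}-\frac{x_i}t\Bigr).$$
Together with (4) and $d\ge x_i-y_i$, this yields $\Delta\ge\kappa\bigl(\frac3{4t^2}-\frac{y_i}t\bigr)$. Symmetrically, $\Delta\ge\kappa\bigl(\frac3{4t^2}-\frac{x_j}t\bigr)$. Averaging the two bounds and using $\kappa s\le r$ gives
$$4t\Delta\ge3v-2r>3v-\tfrac43(v+\Delta).$$
It follows that $\Delta>5v/(12t+4)\ge2v/(7t)$, and therefore $v^2\le\frac72\kappa\Delta$.

Finally, maximize $G$ over $r$, and then use $2v\le\kappa$ and (6):
$$3UG\le(v+\Delta)^2\le\tfrac92\kappa\Delta+\Delta^2\le3(1+v)\Gamma\Delta+3\Gamma\Delta^2=3U\Gamma\Delta .$$
This proves (5). ■

**Theorem 4.4** $\ \mathbb E\,V(f_p,f_q)\le\rho\sum_{i,j}\mu(i,j)V(i,j)$.

PROOF: Define $\psi(i)=A_i$ on $I$, $\ \psi(j)=-B_j$ on $J$, and $\psi=0$ elsewhere. We claim that $\psi(i)-\psi(j)\le\rho V(i,j)$ for all $i,j$. For $i\in I$ and $j\in J$ this is Lemma 4.3. For any other distinct $i,j$, at most one of $\psi(i)$ and $-\psi(j)$ is positive, so the claim follows from Lemma 4.2 and $V(i,j)\ge1$. By Lemma 4.1,
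$$\mathbb E\,V(f_p,f_q)=\sum_l\psi(l)(x_l-y_l)=\sum_{i,j}\mu(i,j)\bigl(\psi(i)-\psi(j)\bigr),$$
and the theorem follows. ■

The triangle inequality was not used.

## 5 Optimality properties

### 5.1 The approximation factor

**Theorem 5.1** *For every energy (1) with parameters $c$ and $t$, one can compute in deterministic polynomial time a labeling $\hat f$ with*
$$E(\hat f)\le\frac54Z_{data}+\rho Z_{smooth}\le\Bigl(2c-\frac{2c-1}{t+1-\frac1{2c}}\Bigr)E(f^*).$$
*Here $Z_{data}$ and $Z_{smooth}$ refer to the cheapest fractional labeling found in step 1.*

PROOF: A pixel with distribution $x$ receives label $i$ with probability
$$\frac{g(x_i)}{W_x}\le x_i\,\frac{1+\kappa x_i}{1+\kappa x_i^2}\le x_i\bigl(1+\kappa x_i(1-x_i)\bigr)\le\frac54x_i .$$
With Theorem 4.4, this bounds the expected energy by $\frac54Z_{data}+\rho Z_{smooth}$. The second inequality of the theorem follows from $\rho>4/3$ and $Z\le E(f^*)$.

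As in [12], we remove the randomness by conditional expectations. Given a partial labeling, the expected final energy can be computed exactly. Lemma 4.1 handles pairs of unlabeled pixels, and the probabilities $g(x_i)/W_x$ handle the other undetermined terms.

The possible draws fall into at most $k(|\mathcal P|+1)$ classes according to their effect. A draw that labels no pixel leaves the state unchanged. The current expectation is therefore an average of the expectations after the draws that do label a pixel, and one of these draws does not increase it. We choose such a draw and repeat, at most $|\mathcal P|$ times. ■

**Corollary 5.2** *The Potts energy with $k$ labels and arbitrary nonnegative data costs can be minimized in polynomial time to within a factor of $2-2/(2k+1)$.*

### 5.2 A lower bound for every number of labels

Say that an energy *has gap $\lambda$* if it has a fractional labeling of cost $Z>0$ with $E(f^*)\ge\lambda Z$. For distinct labels $j,l$, let $V^{jl}$ be the penalty that equals 1 on the pair $\{j,l\}$ and $c$ on every other pair of distinct labels. It is a metric, and for $c=1$ it is the Potts penalty. All our examples have data costs in $\{0,\infty\}$. The first extends the Potts example of [12].

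**Theorem 5.3** *For every $k\ge3$ there is an energy with $k$ labels, metric penalties and parameter $c$ that has gap $2c-2(2c-1)/k$.*

PROOF: Let $\mathcal P=\mathcal L$. Give $p$ the list $\mathcal L\setminus\{p\}$, and join every pair $p,q$ with the penalty $V^{pq}$. Uniform distributions on the lists can be coupled at cost $1/(k-1)$ per pair, so $Z=k/2$.

A labeling of finite energy is not constant, so it separates at least $k-1$ pairs. A separated pair costs $c$ unless $f_p=q$ and $f_q=p$. These exceptional pairs form a matching, say of size $s$. If $s\le1$, the energy is at least $1+c(k-2)$. If $s\ge2$, then at least three labels are used. At least $2k-3\ge k-2+s$ pairs are then separated, and the same bound holds. Dividing by $k/2$ completes the proof. ■

## 6 Sharpness of the bound

Theorem 5.3 leaves room for an improvement about twice as large as ours. In terms of the list size there is asymptotically no room at all.

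**Theorem 6.1** *Fix $c\ge1$ and $\varepsilon>0$. For every sufficiently large $t$ there is an energy with $t^2$ labels, metric penalties and parameters $c,t$ that has gap*
$$2c-\frac{2c-1+\varepsilon}{t}.$$

Section 6.1 constructs the energy and reduces the theorem to a statement about random labelings. Section 6.2 shows that a random labeling with factor at most $2c$ is nearly monotone. Section 6.3 determines how often such a labeling abandons a label whose mass has not changed. Section 6.4 derives the bound.

### 6.1 The construction

Fix an integer $m\ge2$. Asymptotic notation refers to $t\to\infty$. Its constants, and the word *bounded*, may depend on $m$ and $c$. Put
$$\bar n_a=\lfloor t/m^2\rfloor\quad(1\le a<m),\qquad \bar n_m=\lfloor t(1-1/m)\rfloor,\qquad N=\sum_{a=1}^m a\,\bar n_a .$$
Then $\sum_a\bar n_a\le t(1-1/m^2)$ and $(m-1)t-m\le N\le mt$.

Let $|\mathcal L|=t^2$. The pixels are the vectors $x\in\{0,\dots,m\}^{\mathcal L}$ with sum $N$ and at most $t$ nonzero entries. The list of $x$ is its support. We call $x_i$ the *level* of label $i$ in $x$. The *type* of $x$ is $(n_1,\dots,n_m)$, where $n_a$ counts the labels of level $a$.

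A *step* goes from a pixel $x$ to a pixel $x'=x-e_j+e_l$, where $e_j,e_l$ are distinct unit vectors. Its *donor* is $j$ and its *receiver* is $l$. We join $x$ and $x'$ with the penalty $\omega_{x,x'}V^{jl}$, where the weights $\omega$ are nonnegative and sum to 1. Pairs of weight zero are omitted. The distributions $x/N$ extend to a fractional labeling of cost $1/N$.

Choose rational weights that maximize the minimum energy, and write this minimum as $\lambda/N$. The energy then has gap $\lambda$. We may assume that $\lambda\le2c$, since otherwise there is nothing to prove. By the minimax theorem there is a random labeling $\varphi$, respecting the lists, such that
$$\mathbb E\,V^{jl}(\varphi(x),\varphi(x'))\le\lambda/N\qquad\text{for every step.}\tag{7}$$
By averaging, we may assume that the law of $\varphi$ is invariant under permutations of $\mathcal L$, acting on both pixels and labels. Write $P_i(x)=\Pr[\varphi(x)=i]$.

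From now on we consider only pixels whose type is within $O(\sqrt t)$ of $\bar n$, and all estimates are uniform over these pixels. They have $\Omega(t)$ labels at each positive level and at most $t-\Omega(t)$ nonzero entries. In particular, bounded changes never violate the limit on the support.

Two pixels are *close* if their $\ell_1$ distance is bounded. Close pixels $x,x'$ are joined by a *monotone path*, that is, a sequence of $\|x-x'\|_1/2$ steps in which no label is both a donor and a receiver. So (7) gives
$$\Pr[\varphi(x)\ne\varphi(x')]=O(1/t).\tag{8}$$

**Property 6.2** *Let $x^0,\dots,x^h$ be a bounded number of close pixels, in all of which label $i$ has level $a>0$. Let $\mathcal E$ be an event concerning their labels that is invariant under permuting the labels that have level $a$ in all these pixels. Then for each $s$,*
$$\Pr[\mathcal E\text{ and }\varphi(x^s)=i]=O(\Pr[\mathcal E]/t).$$

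Indeed, $\Omega(t)$ labels can take the place of $i$, and the resulting events are disjoint and equally likely.

### 6.2 Near monotonicity

Call a step from $x$ to $x'$, with donor $j$ and receiver $l$, *stray* if
$$\varphi(x)\ne\varphi(x'),\qquad\varphi(x)\ne j,\qquad\varphi(x')\ne l .$$
Every step satisfies
$$\frac\lambda N\ge c\bigl[P_j(x)-P_j(x')+P_l(x')-P_l(x)\bigr]-(2c-1)\Pr[\varphi(x)=j,\varphi(x')=l]+c\Pr[\text{stray}].\tag{9}$$
To see this, replace each probability on the right by its indicator. The resulting expression is 0 if the two labels agree. It is 1 on $(j,l)$, it is $-c$ on $(l,j)$, and it is at most $c$ on every other pair. It is thus at most $V^{jl}$, and (7) applies.

Suppose that $x_j=a>0$ and $x_l=0$. The *exchange path* $x=x^0,\dots,x^a$ moves all $a$ units from $j$ to $l$, one at a time. Let
$$T_a(x)=\sum_{s=1}^a\Pr[\varphi(x^{s-1})=j,\ \varphi(x^s)=l].$$
By symmetry $P_l(x^a)=P_j(x)$, while $P_j(x^a)=P_l(x)=0$. Summing (9) along the path gives
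$$a\lambda/N\ge2c\,P_j(x)-(2c-1)T_a(x).\tag{10}$$
Our goal is a sharp upper bound on $T_a$. We begin with rough estimates.

**Lemma 6.3**

*(a) If $x,x'$ are close and $i\ne j$, then $\Pr[\varphi(x)=i,\ \varphi(x')=j]=O(t^{-2})$.*

*(b) $P_i(x)=x_i/N+O(t^{-2})$.*

*(c) A step is stray with probability $O(t^{-2})$.*

PROOF: (a) We may assume that $x_i,x'_j>0$. Choose a pixel $w$, close to both, with $w_i=x_i$ and $w_j=x'_j$. The event implies that $\varphi(x)=i\ne\varphi(w)$ or $\varphi(x')=j\ne\varphi(w)$. Each alternative has probability $O(t^{-2})$ by (8) and Property 6.2.

(b) Part (a), inequality (10) and $\lambda\le2c$ give $P_i(x)-x_i/N\le O(t^{-2})$. These differences vanish outside the support of $x$, and they sum to zero over its at most $t$ labels. By symmetry, each value is shared by $\Omega(t)$ labels. The matching lower bound follows.

(c) By (b), the bracket in (9) equals $2/N+O(t^{-2})$. Now use (a) and $\lambda\le2c$. ■

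**Lemma 6.4** *Let $x,w,w'$ be close pixels in which $i$ has the same positive level. Outside an event of probability $O(t^{-3})$, the equality $\varphi(x)=i$ implies the following.*

*(a) Either $\varphi(w)=i$, or $\varphi(w)$ is a label whose level is higher in $w$ than in $x$.*

*(b) If $w-x$ and $w'-x$ have the same positive part, then $\varphi(w)=\varphi(w')$.*

PROOF: (a) Take a monotone path from $x$ to $w$. By Lemma 6.3(c) and Property 6.2, the probability that $\varphi(x)=i$ and some step is stray is $O(t^{-3})$. If no step is stray, a label that is not a donor can be replaced only by a receiver. Neither $i$ nor any receiver is a donor, so the claim follows.

(b) Let $S$ consist of $i$ and the support of the common positive part. By (a), both $\varphi(w)$ and $\varphi(w')$ lie in $S$. The set $S$ has bounded size, and each of its members has the same positive level in $w$ and $w'$. Apply (a) from $w$ to $w'$, once for each member of $S$. Then $\varphi(w')$ either equals $\varphi(w)$ or lies outside $S$, and the second alternative has been excluded. ■

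### 6.3 Displacement rates

We now average over types. Let $n_a-\bar n_a$, for $2\le a\le m$, be independent and uniform on $\{1,\dots,\lfloor\sqrt t\rfloor\}$. Determine $n_1$ from $\sum_aa\,n_a=N$.

Each event below concerns a fixed *pattern*. This is a bounded family of pixels, obtained from one pixel of type $n$ by choosing boundedly many labels at prescribed levels and changing these levels by prescribed amounts. By symmetry, the probability of the event depends only on $n$. We write $\langle\cdot\rangle$ for probability or expectation over both $n$ and $\varphi$. We write $\approx$ for equality up to $o(t^{-2})$.

Any other pixel of the pattern has type $n+b$, for a fixed bounded vector $b$ with $\sum_aa\,b_a=0$. The laws of $n$ and $n+b$ are at total variation distance $O(t^{-1/2})$. Hence
$$\langle F(n+b)\rangle\approx\langle F(n)\rangle\qquad\text{whenever }F=O(t^{-2})\text{ uniformly.}\tag{11}$$
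So for events of probability $O(t^{-2})$ it does not matter, up to $\approx$, which pixel of the pattern is given the type $n$.

For close pixels with $x_i=x'_i>0$, define
$$\ell_i(x,x')=\langle\varphi(x)=i\ne\varphi(x')\rangle .$$
By (8) and Property 6.2, the underlying probability is $O(t^{-2})$ for each type. Let $R_a$ be the value of $\ell_i(x,x')$ when $x_i=a$ and $x\to x'$ is a step whose donor has level 1 and whose receiver has level 0 in $x$.

**Lemma 6.5** *If $x,x'$ are close, $x_i=x'_i=a>0$ and $h=\|x-x'\|_1/2$, then $\ell_i(x,x')\approx hR_a$.*

PROOF: First let $h=1$. Two operations on the step preserve $\ell_i$ up to $\approx$. One is to change the donor, by Lemma 6.4(b). The other is to reverse the step, because
$$\ell_i(x,x')-\ell_i(x',x)=\langle P_i(x)-a/N\rangle-\langle P_i(x')-a/N\rangle\approx0$$
by Lemma 6.3(b) and (11). Change the donor to an uninvolved label of level 1. Reverse the step, so that its receiver has level 0. Then change the donor to an uninvolved label of level 1 once more. The result is the step that defines $R_a$.

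For general $h$, take a monotone path $x=x^0,\dots,x^h=x'$, and let $\chi_s$ be the indicator of $\varphi(x^s)=i$. By the case $h=1$, the expected number of downward jumps of $\chi$ is $\approx hR_a$. This number equals the indicator of $\{\chi_0=1,\chi_h=0\}$ unless $\chi$ jumps both up and down.

If $\chi$ jumps both ways, then either some step is stray, or both a donor and a receiver occur among the labels $\varphi(x^s)$. By Lemma 6.3 this has probability $O(t^{-2})$. The label $i$ must occur as well, so Property 6.2 lowers the probability to $O(t^{-3})$. ■

The next lemma is where we use the large number of labels.

**Lemma 6.6** $\ R_a\approx aR_1$ *for $1\le a\le m$.*

PROOF: Obtain a vector $y$ with sum $N-a$ by deleting $a$ labels of level 1 from a pixel of type $n$. A *filler* is a vector supported outside the support of $y$ that is of one of two kinds. A *single* filler has one entry equal to $a$. A *spread* filler has $a$ entries equal to 1.

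For a filler $F$, let $\xi_F$ be the indicator of $\varphi(y+F)\in\operatorname{supp}F$. Put $r_F=R_a$ if $F$ is single and $r_F=aR_1$ if $F$ is spread. We claim that fillers $F,G$ with disjoint supports satisfy
$$\langle\xi_F\xi_G\rangle\approx a(r_F+r_G).\tag{12}$$

Choose disjoint sets $S,S'$, each consisting of $a$ labels of level 1 in $y$. Define the pixels
$$w=y+F+G-\mathbf 1_S,\qquad w'=y+F+G-\mathbf 1_{S'} .$$
Let $\mathcal E_F$ be the event that $\xi_F=1$ and $\varphi(w)\ne\varphi(y+F)$, and define $\mathcal E_G$ likewise. Lemma 6.5 gives $\langle\mathcal E_F\rangle\approx ar_F$ and $\langle\mathcal E_G\rangle\approx ar_G$. Discard the exceptional events of Lemma 6.4 for the pixels and filler labels involved; their total probability is $O(t^{-3})$. We show that $\{\xi_F\xi_G=1\}$ is then the disjoint union of $\mathcal E_F$ and $\mathcal E_G$.

If $\xi_F\xi_G=1$, then $\varphi(y+F)\ne\varphi(y+G)$, so one of the two events occurs. By Lemma 6.4(a), $\mathcal E_F$ forces $\varphi(w)\in\operatorname{supp}G$ and $\mathcal E_G$ forces $\varphi(w)\in\operatorname{supp}F$. The events are therefore disjoint.

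Conversely, suppose that $\mathcal E_F$ occurs, and let $l=\varphi(w)\in\operatorname{supp}G$. Lemma 6.4(b) gives $\varphi(w')=l$. Apply Lemma 6.4(a) from $w$ to $y+G$, and also from $w'$ to $y+G$. This gives
$$\varphi(y+G)\in(\{l\}\cup S)\cap(\{l\}\cup S')=\{l\},$$
so $\xi_G=1$. The event $\mathcal E_G$ is treated symmetrically, and (12) follows.

Now take $M=\lfloor t^{3/2}\rfloor$ single fillers and $M$ spread fillers, all with disjoint supports. This is possible because there are $t^2$ labels. Let $X$ and $Y$ be the averages of $\xi_F$ over the two families. By Lemma 6.3(b), the diagonal terms contribute $O(1/(tM))=o(t^{-2})$ to the second moments. So (12) gives
$$\langle X^2\rangle\approx2aR_a,\qquad\langle Y^2\rangle\approx2a^2R_1,\qquad\langle XY\rangle\approx a(R_a+aR_1).$$
All three quantities are $O(t^{-2})$. The Cauchy–Schwarz inequality now yields
$$(R_a+aR_1)^2\le4aR_aR_1+o(t^{-4}),$$
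that is, $(R_a-aR_1)^2=o(t^{-4})$. ■

**Corollary 6.7** $\ R_a\le a/N^2+o(t^{-2})$.

PROOF: Take a step $x\to x'$ whose donor $j$ has level 1 and whose receiver $l$ has level 0. The events $\varphi(x)=i\ne\varphi(x')$, for $i\in\operatorname{supp}x\setminus\{j\}$, are disjoint. Each implies that $\varphi(x')=l$ or that the step is stray. By Lemma 6.3, their probabilities sum to at most $1/N+O(t^{-2})$.

Each of these probabilities is $O(t^{-2})$, and $n_a=\bar n_a+O(\sqrt t)$. Averaging over types therefore gives $\sum_a\bar n_aR_a\le1/N+o(1/t)$. By Lemma 6.6 the left side equals $NR_1+o(1/t)$. This proves the case $a=1$, and Lemma 6.6 gives the other cases. ■

### 6.4 The gap

PROOF OF THEOREM 6.1: Consider a step $u\to u'$ of an exchange path of length $a$, with donor $j$ and receiver $l$. Then $u_j+u'_l=a+1$. Let $w=u+e_l-e_i$, where $i$ is a third label of level 1. The step $u\to w$ preserves the level of $j$, and the step $u'\to w$ preserves the level of $l$. Since $\varphi(w)$ cannot equal both $j$ and $l$, Lemma 6.5 and Corollary 6.7 give
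$$\langle\varphi(u)=j,\ \varphi(u')=l\rangle\le\ell_j(u,w)+\ell_l(u',w)\le\frac{a+1}{N^2}+o(t^{-2}).$$
Hence $\langle T_a\rangle\le a(m+1)/N^2+o(t^{-2})$.

Summing (10) over all $j$ in the support of $x$ gives
$$\lambda\ge2c-(2c-1)\sum_an_aT_a(x).$$
Average over types, using $T_a=O(t^{-2})$ and $n_a=\bar n_a+O(\sqrt t)$. We obtain
$$\lambda\ge2c-(2c-1)\frac{m+1}N-o(1/t)\ge2c-\frac{2c-1}t\cdot\frac{m+1}{m-1}-o(1/t).$$
Choosing first $m$ and then $t$ large proves the theorem. ■

Theorem 6.1 and Theorem 5.3, combined with the reduction in the appendix, give the following.

**Corollary 6.8** *Assume the Unique Games Conjecture, and fix $c\ge1$ and $\varepsilon>0$. Even for metric penalties, it is NP-hard to minimize (1)*

*(a) within a factor of $2c-(2c-1+\varepsilon)/t$, for lists of size at most $t$, whenever $t$ is sufficiently large;*

*(b) within any constant factor smaller than $2c-2(2c-1)/k$, for $k\ge3$ labels.*

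A proof of the conjecture was announced in 2026 [18]. Given that result, the assumption can be dropped. Theorems 5.1, 5.3 and 6.1 do not depend on it.

## 7 Conclusions

A quadratic reweighting of the fractional labels improves the factor $2c$ on the whole class of energies considered in [2]. For lists of size $t$, the resulting factor $2c-(2c-1+o(1))/t$ is optimal in both terms, relative to the relaxation and under the Unique Games Conjecture.

When only the total number of labels is bounded, the best possible improvement over $2c$ lies between $(2c-1)/(k+1)$ and $2(2c-1)/k$. We have not determined the constant in that case. The algorithm also solves a linear program, and we make no claim that it matches the practical speed of expansion moves.

## Appendix: From gaps to hardness

The following is a form of the gap-to-hardness principle of [16, 8]. We include a proof to show that $c$, $t$ and $k$ are all preserved. It uses two known statements.

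A *unique game* is a graph with a permutation $\pi_{uv}=\pi_{vu}^{-1}$ of $\{1,\dots,R\}$ on each edge. An assignment $\tau$ satisfies the edge if $\pi_{uv}(\tau_u)=\tau_v$. The Unique Games Conjecture [11] states that for every $\gamma\in(0,\frac12)$ there is an $R$ for which the following two cases are NP-hard to distinguish: some assignment satisfies a $1-\gamma$ fraction of the edges, or none satisfies more than a $\gamma$ fraction.

For a function $F$ on a product probability space $\Omega^R$, put
$$\operatorname{Inf}(F)=\sum_{r=1}^R\Pr[F(z)\ne F(z^{(r)})],$$
where $z^{(r)}$ is $z$ with coordinate $r$ resampled. Friedgut's junta theorem [10], in its form for finite product spaces [17, Chapter 10], states the following. For every finite $\Omega$ and all $B,\delta>0$ there is a $K$, independent of $R$, such that every Boolean $F$ with $\operatorname{Inf}(F)\le B$ agrees with a function of at most $K$ coordinates with probability at least $1-\delta$. Applying it to the indicator of each value extends it to any fixed finite range.

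**Theorem A.1** *Suppose that an energy with parameters $c,t,k$, rational penalties and data costs in $\{0,\infty\}$ has gap $\lambda$. Under the Unique Games Conjecture, it is NP-hard to minimize energies with these parameters within any constant factor smaller than $\lambda$. If the given penalties are metrics, so are those of the hard instances.*

PROOF: Let $E^*$ be the minimum of the given energy. Let $(x,\mu)$ be a rational fractional labeling of cost $Z>0$ with $E^*\ge\lambda Z$. Constants in $O(\cdot)$ depend only on these data. Fix a small rational $\delta>0$.

Given a unique game, let $(u,v)$ denote a uniformly random oriented edge. Create a pixel $(u,p,z)$ for each vertex $u$, each $p\in\mathcal P$ and each $z\in(\operatorname{supp}x_p)^R$. Give it the data costs of $p$. A labeling is then a family of functions $F_{u,p}$, which we consider under the product measures $x_p^R$. Its energy is defined as $E_1+\delta E_2+\delta^{-1}E_3$, where
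$$\begin{aligned}
E_1&=\mathbb E_u\sum_{\{p,q\}\in\mathcal N}\mathbb E_{(z,z')\sim\mu_{p,q}^R}\,V_{p,q}\bigl(F_{u,p}(z),F_{u,q}(z')\bigr),\\
E_2&=\mathbb E_u\sum_p\operatorname{Inf}(F_{u,p}),\\
E_3&=\mathbb E_{(u,v)}\sum_p\Pr_{z\sim x_p^R}\bigl[F_{u,p}(z\circ\pi_{uv})\ne F_{v,p}(z)\bigr].
\end{aligned}$$
Every penalty is a Potts penalty or a multiple of some $V_{p,q}$, so the parameters are preserved. For fixed $R$ the construction has polynomial size.

Suppose that $\tau$ satisfies a $1-\gamma$ fraction of the edges, where $\gamma\le\delta^2$. Then the labeling $F_{u,p}(z)=z_{\tau_u}$ has energy at most $Z+O(\delta)$.

Suppose instead that no assignment satisfies more than a $\gamma$ fraction. Consider a labeling of energy at most $E^*$. By Markov's inequality, with probability $1-O(\delta)$ over $u$, all the functions $F_{u,p}$ have influence at most $\delta^{-2}$. For such $u$, Friedgut's theorem approximates all of them, with error $\delta$, by functions of one nonempty set $S_u$ of at most $K=K(\delta)$ coordinates. For the other vertices, let $S_u$ be any singleton.

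Choosing $\tau_u$ uniformly from $S_u$ shows that $\pi_{uv}(S_u)$ meets $S_v$ on at most a $\gamma K^2$ fraction of the edges. Take $\gamma=\min\{\delta^2,\delta/K^2\}$. Then, on all but an $O(\delta)$ fraction of the edges, the approximations to $F_{u,p}(z\circ\pi_{uv})$ and $F_{v,p}(z)$ exist and are independent.

Independent random variables $A,B$ satisfy $\Pr[A\ne B]\ge1-\max_i\Pr[A=i]$. Consequently
$$\mathbb E_u\sum_p\Bigl(1-\max_i\Pr[F_{u,p}=i]\Bigr)\le E_3+O(\delta)=O(\delta).$$
Replacing each $F_{u,p}$ by its most likely value therefore changes $E_1$ by $O(\delta)$. For each $u$, these values form a labeling of the original instance that respects the lists. Hence $E_1\ge E^*-O(\delta)$.

It is thus NP-hard to distinguish minimum energy at most $Z+O(\delta)$ from minimum energy at least $E^*-O(\delta)$. Taking $\delta$ small proves the theorem. ■

Infinite data costs can be replaced here by any number larger than the sum of the maximum penalties of all pairs, since this does not change the minimum.
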